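# Sharp barrier update exponents for full Nesterov–Todd steps on least squares and two-sided semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full Nesterov–Todd step methods solve monotone semidefinite linear complementarity problems of order $n$ with a fixed barrier update $\theta$ of order $n^{-1/2}$. We determine how large $\theta$ can be on the two families used by Achache and Tabchouche to test such a method. For semidefinite least squares problems whose coefficient matrix has condition number at most a fixed $\kappa>1$, the largest safe update is $n^{-\gamma}$ up to powers of $\log n$, where
$$\gamma=\frac1\pi\arcsin\frac{(\kappa-1)^2}{(\kappa+1)^2}<\frac12 .$$
For every monotone two-sided transformation $X\mapsto AXA^T$, the constant update $\theta=1/512$ is safe. An update independent of $n$ is also safe without monotonicity when the numerical range of $A$ lies in a fixed sector of half-angle less than $\pi/2$ about the positive axis. From a sufficiently centered start with parameter $\mu_0$, the resulting iteration bounds are $O(n^\gamma\log^2n\,\log\frac{n\mu_0}{\epsilon})$ and $O(\log\frac{n\mu_0}{\epsilon})$, respectively.

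## 1. Introduction

Write $S^n$ for the space of real symmetric matrices of order $n$. For a linear map $L:S^n\to S^n$ and $Q\in S^n$, the semidefinite linear complementarity problem (SDLCP) asks for $X,Y\in S^n$ with
$$X\succeq0,\quad Y\succeq0,\quad Y=L(X)+Q,\quad X\bullet Y:=\operatorname{Tr}(XY)=0. \tag{1}$$
It is monotone if $L(X)\bullet X\ge0$ for all $X\in S^n$.

Interior-point methods (IPMs) for monotone SDLCPs go back to Kojima, Shindoh and Hara [10]. Achache and Tabchouche [1] proved that full Nesterov–Todd (NT) steps [14] with the fixed update $\theta=(6/(23n))^{1/2}$ need $O(\sqrt n\log\frac n\epsilon)$ iterations. They tested their method on two families. The first is the semidefinite least squares (SDLS) problem $\min\{\frac12\|AX-B_0\|_F^2:X\succeq0\}$, with $A$ of full column rank. It is equivalent to (1) with the Lyapunov transformation
$$L(X)=\tfrac12(MX+XM),\qquad M=A^TA,\qquad Q=-\tfrac12(A^TB_0+B_0^TA). \tag{2}$$
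The second is given by the two-sided transformation
$$L(X)=AXA^T,\qquad A\in\mathbb R^{n\times n}. \tag{3}$$

Daili and Achache [2] later studied SDLS separately, again with a $\sqrt n$ bound. We know of no smaller exponent for a primal-dual path-following method on either family. Over the nonnegative orthant, Vladu [16] obtained the exponent $1/3$ for symmetric M-matrices by using adaptive steps. Very recently, Ma, Végh and Vladu [12] improved the dependence on the handicap for sufficient matrices by analyzing Newton steps in a changing norm.

In this paper, we ask whether the families (2) and (3) really require an update of order $n^{-1/2}$. The answers differ. Put
$$\rho=\frac{\kappa-1}{\kappa+1},\qquad \gamma=\frac1\pi\arcsin(\rho^2),\qquad \ell=1+\log n. \tag{4}$$

- For (2) with $\operatorname{cond}(A)\le\kappa$ and $\kappa>1$ fixed, an update of order $n^{-\gamma}\ell^{-2}$ is safe from a sufficiently centered start (Theorem 1). An update of order $n^{-\gamma}\ell^{14}$ can fail even from an exact center (Theorem 3). Thus every bound on the condition number lowers the exponent $1/2$, but no $\kappa>1$ removes the power of $n$.
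- For (3), an absolute constant update is safe from a sufficiently centered start whenever $L$ is monotone, whatever the conditioning of $A$. The result extends to all $A$ with $A+A^T\succ0$, with constants depending only on the angle of the numerical range (Theorem 2).

| $\kappa$ | $1$ | $2$ | $3+2\sqrt2$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\gamma$ | $0$ | $0.035$ | $1/6$ | $0.233$ | $0.411$ | $\to1/2$ |

*Table 1: The exponent for SDLS problems.*

The algorithm is that of [1]; only its parameters and its analysis change. Theorem 1 combines a perturbation argument of the kind used by Meyers [13] for elliptic equations with the sharp bound for triangular truncation [9, 11]. Theorem 2 uses an estimate modeled on Da Prato and Grisvard [3]. The results concern this IPM, and we do not claim that it is the fastest solver. For fixed $\kappa$, for instance, gradient methods for SDLS already converge at a rate independent of $n$ [6].

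Section 2 recalls the algorithm. Section 3 proves the iteration bounds, and Section 4 constructs the worst-case problems. Section 5 concludes.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the spectral, Frobenius and Schatten $p$-norms. The ratio of the extreme singular values of $A$ is $\operatorname{cond}(A)$. The all-ones vector is $e$, and $B+s$ means $B+sI$.

## 2. A full Nesterov–Todd step feasible IPM

### 2.1. The central path and the search directions

A pair $(X,Y)$ is strictly feasible if $X,Y\succ0$ and $Y=L(X)+Q$. It is a $\mu$-center if also $XY=\mu I$. Let $P\succ0$ be the unique solution of $PYP=X$. The NT direction with target $\mu$ solves
$$\Delta Y=L(\Delta X),\qquad \Delta X+P\Delta YP=\mu Y^{-1}-X. \tag{5}$$

Call $G\in\mathbb R^{n\times n}$ a *scaling factor* of $(X,Y)$ if $GG^T=P$. For a reference value $\nu>0$, put
$$U=\frac{G^{-1}XG^{-T}}{\sqrt\nu}=\frac{G^TYG}{\sqrt\nu},\qquad D_X=\frac{G^{-1}\Delta XG^{-T}}{\sqrt\nu},\qquad D_Y=\frac{G^T\Delta YG}{\sqrt\nu}.$$
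Let $L_G(E)=G^TL(GEG^T)G$. If $\mu=(1-\vartheta)\nu$, then (5) becomes
$$D_Y=L_G(D_X),\qquad D_X+D_Y=(1-\vartheta)U^{-1}-U. \tag{6}$$
The proximity measure of [1] is $\delta(X,Y;\nu)=\frac12\|U^{-1}-U\|_F$.

### 2.2. The algorithm

```
Input: parameters τ, θ in (0,1); a strictly feasible (X⁰,Y⁰) and μ₀ > 0
       with δ(X⁰,Y⁰;μ₀) ≤ τ; an accuracy 0 < ε ≤ nμ₀.
X := X⁰; Y := Y⁰; μ := μ₀;
while nμ ≥ ε do
    solve (5);  X := X + ΔX;  Y := Y + ΔY;  μ := (1 − θ)μ;
end while
```
*Figure 1: Algorithm 2.2, taken from [1].*

We call the algorithm *well defined* if every system (5) has a unique solution and every iterate is strictly feasible.

## 3. Complexity analysis

### 3.1. Feasibility and proximity in a variable norm

Suppose that a norm $N_G$ on $\mathbb R^{n\times n}$ is given for each invertible $G$, and that the following conditions hold with constants $K,\Lambda\ge1$.

- **(A1)** $\|E\|\le N_G(E)\le\|E\|_F$ and $N_G(EF)\le N_G(E)\|F\|$.
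- **(A2)** $N_{GH}(HEH^{-1})\le2N_G(E)$ whenever $H\succ0$ and $\|H\|,\|H^{-1}\|\le2^{1/4}$.
- **(A3)** $I+L_G$ is invertible on $S^n$. The map $\mathcal Y_G=L_G(I+L_G)^{-1}$ satisfies $N_G(\mathcal Y_GR)\le KN_G(R)$ for $R\in S^n$, and $N_G(\mathcal Y_GI)\le\Lambda$.

For any monotone $L$, the Frobenius norm qualifies with $K=1$ and $\Lambda=\sqrt n$. We shall find norms with a smaller $\Lambda$. Put $\eta=1/(32K^2)$.

**Lemma 1.** *Let $(X,Y)$ be strictly feasible with $N_G(U^2-I)\le\eta$, and let $0\le\vartheta\le1/(32K\Lambda)$. The full step with target $\mu=(1-\vartheta)\nu$ is strictly feasible. The new pair has a scaling factor $G_+$ with $N_{G_+}(U_+^2-I)\le\eta$, where $U_+$ is taken with reference value $\mu$.*

*Proof.* Write $N=N_G$, $E=U^2-I$ and $b=1/(15K)$. Since $\|E\|\le1/32$, we have $\|U^{-1}\|\le1.02$ and $\|(U+I)^{-1}\|\le0.51$. From $U-I=E(U+I)^{-1}$ we get $N(U-I)\le b/4$.

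The right-hand side of (6) equals $-\vartheta I+R'$, where
$$R'=-E(U+I)^{-1}\big(U+(1-\vartheta)I\big)U^{-1},\qquad N(R')\le1.02\eta .$$
Therefore
$$N(D_Y)\le\vartheta\Lambda+1.02K\eta\le b,\qquad \|D_X\|\le\vartheta+1.02\eta+b\le2b .$$
So $\hat X=U+D_X$ and $\hat Y=U+D_Y$ have spectra in $[0.85,1.15]$, and the step is strictly feasible.

Let $H\succ0$ solve $H^2\hat YH^2=\hat X$. Testing this equation on eigenvectors of $H$ shows that $H^4$ has spectrum in $[1/2,2]$. The matrix $G_+=GH$ is a scaling factor of the new pair, and $(1-\vartheta)U_+^2=H\hat Y\hat XH^{-1}$. By (6),
$$\hat Y\hat X-(1-\vartheta)I=D_Y(U-I)-(U-I)D_Y+D_YD_X .$$
By (A1), this matrix has $N$-norm at most $\frac52b^2$. Now (A2) gives $N_{G_+}(U_+^2-I)\le\frac{32}{31}\cdot5b^2\le\eta$. ∎

**Lemma 2.** *Assume (A1)–(A3), $\tau\le1/(70K^2)$ and $\theta\le1/(32K\Lambda)$. Then Algorithm 2.2 is well defined. It stops after at most $1+\theta^{-1}\log(n\mu_0/\epsilon)$ iterations with $X\bullet Y<2\epsilon$.*

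*Proof.* Initially, with $\nu=\mu_0$, we have $\|U\|\le1+2\tau$. Hence $\|U^2-I\|_F\le2\tau(1+2\tau)\le\eta$. Apply Lemma 1 with $\vartheta=0$ in the first iteration and with $\vartheta=\theta$ afterwards. After a step with target $\mu$,
$$X\bullet Y=\mu\operatorname{Tr}U_+^2\le(1+\eta)n\mu .$$
The last target satisfies $(1-\theta)n\mu<\epsilon$, which gives the bound on $X\bullet Y$. The count follows from $1-\theta\le\exp(-\theta)$. ∎

### 3.2. Iteration bound for the Lyapunov transformation

We first describe all scalings of (2).

**Lemma 3.** *The maps $L_G$ arising from (2) with $\operatorname{cond}(A)\le\kappa$ are exactly the maps*
$$L_G(E)=W^{1/2}(Z-CZC)W^{1/2},\qquad Z=W^{1/2}EW^{1/2}, \tag{7}$$
*where $W\succ0$, $C\in S^n$ and $\|C\|\le\rho$.*

*Proof.* The bound $\operatorname{cond}(A)\le\kappa$ means that $M=s(I+C')(I-C')^{-1}$ for some $s>0$ and $C'\in S^n$ with $\|C'\|\le\rho$. By polar decomposition, write $G=s^{-1/4}(I-C')^{1/2}OW^{1/2}$ with $O$ orthogonal. With $C=O^TC'O$, substitution gives
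$$L_G(E)=\tfrac12W^{1/2}\big[(I+C)Z(I-C)+(I-C)Z(I+C)\big]W^{1/2},$$
which is (7). For the converse, take $s=1$, $O=I$, $C'=C$ and $A=M^{1/2}$. ∎

After an orthogonal change of basis, $W=\operatorname{Diag}(w)$. Define
$$\mathcal T(E)_{ij}=\frac{w_iw_j}{1+w_iw_j}E_{ij},\qquad \mathcal S(E)_{ij}=\frac{\sqrt{w_iw_j}}{1+w_iw_j}E_{ij}.$$
Reading $E+L_G(E)=R$ entry by entry gives
$$Z=\mathcal T(CZC)+\mathcal S(R),\qquad \mathcal Y_GR=\mathcal T(R)-\mathcal S(CZC). \tag{8}$$

The map $\mathcal T$ is an average of triangular truncations, which the next lemma bounds. It is the matrix form of an inequality of Hollenbeck and Verbitsky [9], and the exact norm of triangular truncation was determined by Long [11, Section 8.6]. We claim no novelty for this lemma, and include a proof to keep the paper self-contained.

**Lemma 4.** *Let $2<p<\infty$, $x,y\in\mathbb R^n$ and $F\in\mathbb R^{n\times n}$. Put $Z_{ij}=F_{ij}$ if $x_i>y_j$, and $Z_{ij}=0$ otherwise. Then $\sin(\pi/p)\|Z\|_p\le\|F\|_p$.*

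*Proof.* The matrix $\Xi=Z(Z-F)^T$ is nilpotent, because $\Xi_{il}\ne0$ implies $x_i>x_l$. Put $s=p/2$ and $\beta=\pi/p$. For $1<q<2$, let $\phi_q(z)=|z|^q\cos(q\arg z)$, where $|\arg z|\le\pi$. The Mellin transform of the logarithm gives, with $c_q>0$,
$$\phi_q(z)=-c_q\int_0^\infty\big[\log(1+2r\operatorname{Re}z+r^2|z|^2)-2r\operatorname{Re}z\big]\,r^{-q-1}\,dr. \tag{9}$$

*Case $p<4$.* By the singular value decomposition of $Z$, the matrix $\Xi$ is orthogonally similar to $\Sigma^2-\Sigma E$. Here $\Sigma=\operatorname{Diag}(\sigma_j)$ holds the singular values of $Z$, and $\|E\|_p=\|F\|_p$. Let $d_j$ be the Euclidean norm of row $j$ of $E$, so that $\sum d_j^p\le\|F\|_p^p$.

Choose $z_j\in\mathbb C$ whose real part is the $j$th diagonal entry of $\Sigma^2-\Sigma E$ and whose modulus is the norm of its $j$th row. Then $|\sigma_j^2-z_j|=\sigma_jd_j$ and $\sum\operatorname{Re}z_j=0$. Hadamard's inequality gives $1=\det(I+r\Xi)\le\prod|1+rz_j|$. Thus $\sum\phi_s(z_j)\le0$ by (9).

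By (9), $\phi_s$ is a convex function of $(\operatorname{Re}z,|z|^2)$. It vanishes on the ray $\arg z=\beta$, which touches the disc $|1-z|\le\sin\beta$ at $\exp(i\beta)\cos\beta$, and it is positive inside this disc. Its tangent plane at that point therefore gives
$$\phi_s(z)\ge b\,(\sin^2\beta-|1-z|^2)\qquad(z\in\mathbb C)$$
for some $b>0$. By homogeneity, $\phi_s(z_j)\ge b(\sigma_j^p\sin^2\beta-\sigma_j^{p-2}d_j^2)$. Summation and Hölder's inequality finish this case.

*Case $p>4$.* Take an orthonormal basis in which $\Xi$ is strictly upper triangular. Put $q=s/(s-1)\in(1,2)$ and $H=(ZZ^T)^{s-1}$. Let $\Gamma$ be upper triangular with $\Gamma+\Gamma^T=2H$. Since $\operatorname{Tr}(\Xi\Gamma)=0$,
$$\|Z\|_p^p=\operatorname{Tr}(ZZ^T\Gamma)=\operatorname{Tr}(ZF^T\Gamma)\le\|Z\|_p\|F\|_p\|\Gamma\|_q .$$
As $\|H\|_q=\|Z\|_p^{p-2}$ and $\cos\frac\pi{2q}=\sin\beta$, it suffices to show that $\cos\frac{\pi}{2q}\,\|\Gamma\|_q\le\|H\|_q$.

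List the eigenvalues $h_j\ge0$ of $H$ and the singular values $g_j$ of $\Gamma$ in decreasing order. The Fan–Hoffman inequality [4] says that $h_j\le g_j$. So we may choose $z_j$ with real part $h_j$ and modulus $g_j$.

Fiedler's inequality [5] says that the determinant of a sum of two positive semidefinite matrices is at least the product of the sums of their equally ordered eigenvalues. Hence
$$\prod(1+r\Gamma_{jj})^2=\det(I+2rH+r^2\Gamma^T\Gamma)\ge\prod|1+rz_j|^2 .$$
Since $\sum\Gamma_{jj}=\sum h_j$, (9) yields $\sum\phi_q(z_j)\ge\sum\Gamma_{jj}^q\ge0$.

The function $g(\psi)=\sin(q\psi)/(\cos^{q-1}\psi\,\sin\psi)$ is nondecreasing on $(0,\pi/2)$. Indeed, its logarithmic derivative $q\cot q\psi-\cot\psi+(q-1)\tan\psi$ is concave in $q$ and vanishes at $q=1$ and $q=2$. With $a=g(\frac\pi{2q})>0$, the function $a\cos^q\psi-\cos q\psi$ is therefore smallest at $\psi=\frac\pi{2q}$. This means that
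$$\phi_q(z_j)\le a\Big(h_j^q-g_j^q\cos^q\frac\pi{2q}\Big),$$
and summation proves the claim. The case $p=4$ follows by continuity. ∎

For $n\ge2$, fix $p>2$ by $1/p=\gamma+(\frac12-\gamma)/\ell$. Concavity of the sine and the bound $n^{1/(2\ell)}\le2$ give
$$\sin\frac\pi p-\rho^2\ge\frac{1-\rho^2}{\ell},\qquad n^{1/p}\le2n^\gamma. \tag{10}$$

**Lemma 5.** *For (2) with $\operatorname{cond}(A)\le\kappa$, the norms $N_G=\|\cdot\|_p$ satisfy (A1)–(A3) with $K=2\ell/(1-\rho^2)$ and $\Lambda=2Kn^\gamma$.*

*Proof.* Conditions (A1) and (A2) are standard properties of Schatten norms, and $I+L_G$ is invertible by monotonicity. We have
$$\frac{w_iw_j}{1+w_iw_j}=\int_0^\infty\frac{\mathbf 1[w_i>u/w_j]}{(1+u)^2}\,du,\qquad \mathcal S(E)=\frac12\int_{\mathbb R}\frac{W^{it}EW^{it}}{\cosh\pi t}\,dt .$$
Lemma 4 and unitary invariance therefore give
$$\|\mathcal T(E)\|_p\le\frac{\|E\|_p}{\sin(\pi/p)},\qquad\|\mathcal S(E)\|_p\le\tfrac12\|E\|_p. \tag{11}$$
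Since $\|CZC\|_p\le\rho^2\|Z\|_p$, the two equations in (8) yield in turn
$$\|Z\|_p\le\frac{\|R\|_p}{2(\sin(\pi/p)-\rho^2)},\qquad \|\mathcal Y_GR\|_p\le\frac{5\|R\|_p}{4(\sin(\pi/p)-\rho^2)} .$$
Now use (10) and $\|I\|_p=n^{1/p}$. ∎

Lemmas 2 and 5 give the first main result.

**Theorem 1.** *Consider an SDLS problem with $n\ge2$ and $\operatorname{cond}(A)\le\kappa$, and use the notation (4). Algorithm 2.2 is well defined for*
$$\tau\le\frac{(1-\rho^2)^2}{280\,\ell^2},\qquad\theta\le\frac{(1-\rho^2)^2}{256\,\ell^2\,n^{\gamma}} .$$
*With the largest such $\theta$, it reaches $X\bullet Y<2\epsilon$ in at most*
$$1+\frac{256}{(1-\rho^2)^2}\;n^\gamma\ell^2\log\frac{n\mu_0}\epsilon$$
*iterations.*

For example, the matrix in Problem 1 of [1] has diagonals $-0.1$, $6$ and $-1$. In every order its singular values lie in $[4.9,7.1]$, so one may take $\gamma<0.011$.

### 3.3. Iteration bound for the two-sided transformation

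For $0\le\alpha<\pi/2$, call $A$ *$\alpha$-sectorial* if all the numbers $z^*Az$, $z\in\mathbb C^n$, lie in the closed sector $|\arg\zeta|\le\alpha$, including its vertex. Every $A$ with $A+A^T\succ0$ is sectorial. For such $A$, problem (1) is known to be uniquely solvable for all $Q$ (see [7]), although (3) need not be monotone.

**Lemma 6.** *If (3) is monotone, then $A$ or $-A$ is $\frac\pi4$-sectorial.*

*Proof.* Write $A=A_s+A_k$ with $A_s$ symmetric and $A_k$ skew-symmetric. Monotonicity at $X=uu^T-vv^T$ reads
$$(u^TA_su)^2+(v^TA_sv)^2\ge2(u^TA_sv)^2+2(u^TA_kv)^2 .$$
If $A_s$ were indefinite, two isotropic vectors with $u^TA_sv\ne0$ would violate this. So we may assume $A_s\succeq0$. Given $z=u+iv$, multiply it by a unimodular scalar so that $u^TA_su=v^TA_sv$. Then
$$|\operatorname{Im}z^*Az|=2|u^TA_kv|\le2u^TA_su=\operatorname{Re}z^*Az .\qquad∎$$

Let $A$ be $\alpha$-sectorial and put $\sigma=1/\cos\alpha$. Then $L_G(E)=BEB^T$, where $B=G^TAG$ is also $\alpha$-sectorial. No product of two eigenvalues of $B$ equals $-1$. Hence $Z\mapsto Z+BZB^T$ has an inverse $\mathcal R$ on $\mathbb R^{n\times n}$. Define
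$$[E]_G=\sup_{s>0}\sqrt s\,\|(B+s)^{-1}E\|\in[0,\infty],$$
$$|E|_G=\inf_{E=E_1+E_2}\big([E_1]_G+\|E_2\|_F\big),\qquad N_G(E)=\max\{\|E\|,|E|_G\}. \tag{12}$$
Since $B+B^T\succeq0$, we have for $s>0$
$$\|(B+s)v\|^2\ge\|Bv\|^2+s^2\|v\|^2\ge\|(B-s)v\|^2, \tag{13}$$
and the same holds for $B^T$.

**Lemma 7.** *For every $R\in\mathbb R^{n\times n}$,*
$$\|\mathcal RR\|_F\le\sigma\|R\|_F,\qquad[\mathcal RR]_G\le3\sigma^2[R]_G .$$
*Moreover, $E=\mathcal RI$ satisfies $0\preceq E\preceq I$ and $[I-E]_G\le1$.*

*Proof.* We may assume $B+B^T\succ0$. Otherwise, apply the result to $B+t$, for which $[R]_G$ is no larger, and let $t\downarrow0$ with $s$ fixed.

If $\operatorname{Re}\zeta\ge0$, the numerical range of $\zeta B$ has distance at least $\cos\alpha$ from $-1$. Thus
$$\|(I+\zeta B)^{-1}\|\le\sigma, \tag{14}$$
and likewise for $B^T$ and $B^{-1}$. By (13), $C=(I-B)(I+B)^{-1}$ is a contraction.

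The matrix-valued von Neumann inequality [15], applied through $C$, says that $\|f(B)\|\le\sup_{\operatorname{Re}\zeta\ge0}\|f(\zeta)\|$ for every matrix-valued rational $f$ bounded on that half-plane. For $f(\zeta)=(I+\zeta B)^{-1}$ it gives $\|(I+B\otimes B)^{-1}\|\le\sigma$. This is the first bound.

For $Z=\mathcal RR$ we have the identity
$$(B+\zeta)^{-1}R(I-\zeta B^T)^{-1}=(B+\zeta)^{-1}Z+ZB^T(I-\zeta B^T)^{-1}.$$
Divide by $s-\zeta$ and integrate along the imaginary axis. Close the contour to the right for the first term and to the left for the second. This gives
$$(B+s)^{-1}Z=\frac1{2\pi}\int_{\mathbb R}(B+i\omega)^{-1}R\,(I-i\omega B^T)^{-1}\frac{d\omega}{s-i\omega}.$$
By (14), $\|(B+i\omega)^{-1}(B+|\omega|)\|\le2\sigma$, so $\|(B+i\omega)^{-1}R\|\le2\sigma|\omega|^{-1/2}[R]_G$. Therefore
$$[Z]_G\le\frac{2\sigma^2}\pi[R]_G\int_0^\infty\frac{du}{\sqrt{u(1+u^2)}}\le\frac8\pi\sigma^2[R]_G\le3\sigma^2[R]_G .$$

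Finally, $C$ has spectral radius less than one, and the matrices $C^j(C^T)^j$ decrease in the order $\succeq$. Pairing consecutive terms shows that
$$Z_0=\tfrac12\sum_{j\ge0}(-1)^jC^j(C^T)^j\succeq0 .$$
Put $E=(I+C)Z_0(I+C)^T\succeq0$. Since $B(I+C)=I-C$, we get $E+BEB^T=2(Z_0+CZ_0C^T)=I$. Thus $E=\mathcal RI$, and both $E$ and $BEB^T$ lie between $0$ and $I$. It follows that $\|EB^T\|\le1$. By (13),
$$\|(B+s)^{-1}BEB^T\|\le\min\{1,1/s\},$$
so $[I-E]_G\le1$. ∎

**Lemma 8.** *The norms (12) satisfy (A1)–(A3) with $K=8\sigma^2$ and $\Lambda=1$.*

*Proof.* Condition (A1) follows from the definition.

For (A2), put $B'=HBH$ and $h=2^{1/4}$. By (13),
$$\|(B^T+s)Hv\|=\|H^{-1}B'^Tv+sHv\|\le\sqrt2\,h\,\|(B'^T+s)v\| .$$
Transposition gives $\|(B'+s)^{-1}H(B+s)\|\le\sqrt2\,h$. Hence $[HEH^{-1}]_{GH}\le\sqrt2\,h^2[E]_G=2[E]_G$. The spectral and Frobenius norms grow by a factor of at most $h^2<2$, so (A2) holds.

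For (A3), let $R\in S^n$ and $Z=\mathcal RR\in S^n$. Lemma 7 gives $|Z|_G\le3\sigma^2|R|_G$. Put $J=(I+B)^{-1}$. Both $J$ and $I-2J$ are contractions, and $\|JZ\|\le|Z|_G$. Multiplying $Z+BZB^T=R$ by $J$ on the left and $J^T$ on the right yields
$$Z=JZ+(I-2J)(JZ)^T+JRJ^T .$$
Thus $\|Z\|\le2|Z|_G+\|R\|\le(6\sigma^2+1)N_G(R)$. Since $\mathcal Y_GR=R-Z$, we obtain
$$N_G(\mathcal Y_GR)\le(6\sigma^2+2)N_G(R)\le8\sigma^2N_G(R).$$
The last part of Lemma 7 gives $N_G(\mathcal Y_GI)\le1$. ∎

Lemmas 2, 6 and 8 give the second main result.

**Theorem 2.** *Let $L(X)=AXA^T$, where $A$ or $-A$ is $\alpha$-sectorial. Algorithm 2.2 is well defined for*
$$\tau\le\frac{\cos^4\alpha}{4480},\qquad\theta\le\frac{\cos^2\alpha}{256}.$$
*With the largest such $\theta$, it reaches $X\bullet Y<2\epsilon$ in at most $1+\frac{256}{\cos^2\alpha}\log\frac{n\mu_0}\epsilon$ iterations. In particular, $\tau=1/17920$ and $\theta=1/512$ work for every monotone two-sided transformation of every order.*

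**Remark (starting points).** Suppose that $P_0\succ0$ and $L(P_0)=P_0^{-1}$. Put
$$X^0=tP_0,\qquad Y^0=tP_0^{-1}+Q,\qquad\mu_0=t^2 .$$
Then $X^0Y^0/\mu_0$ is similar to $I+P_0^{1/2}QP_0^{1/2}/t$. So this start is admissible for Theorems 1 and 2 once $t>\|P_0^{1/2}QP_0^{1/2}\|_F/\tau$.

For (2), take $P_0=M^{-1/2}$. For (3) with $A_s\succ0$, the matrix $\hat A=A_s^{-1/2}AA_s^{-1/2}$ is normal, and one may take $P_0=A_s^{-1/2}(\hat A^T\hat A)^{-1/2}A_s^{-1/2}$.

## 4. Worst-case least squares problems

We now show that the exponent in Theorem 1 cannot be lowered. The numbers $1/(\pi(k-\frac12))$, $k\in\mathbb Z$, are the Fourier coefficients of the unimodular function $i\exp(ix/2)$ on $(0,2\pi)$. Hence the matrices
$$T_d=\Big[\frac1{\pi(l-i-\frac12)}\Big]_{i,l=1}^{d},\qquad H_m=\Big[\frac1{\pi(a+b+\frac12)}\Big]_{a,b=0}^{m-1}$$
are contractions. The next lemma uses a classical eigenvector of the generalized Hilbert matrix (cf. [8]).

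**Lemma 9.** *Let $0<g<1/2$. The entries of the first column of $(I-\sin(\pi g)H_m)^{-1}$ have sum at least $m^g$.*

*Proof.* Let $v_b=\prod_{j=1}^b(1-g/j)\le(b+1)^{-g}$. These are the Taylor coefficients of $(1-x)^{g-1}$, so
$$\sum_{b\ge0}\frac{v_b}{a+b+\frac12}\ge\sum_{b\ge0}\frac{v_b}{a+b+1-g}=\int_0^1x^{a-g}(1-x)^{g-1}dx=\frac{\pi v_a}{\sin\pi g}.$$
Since $v_{b-1}-v_b=gv_{b-1}/b$, the terms with $b\ge m$ in the first sum total at most $v_{m-1}/g$. As $\sin\pi g\le\pi g$, the vector $v=(v_0,\dots,v_{m-1})^T$ satisfies
$$(I-\sin(\pi g)H_m)\,v\le m^{-g}e .$$
The inverse of this matrix is symmetric and entrywise nonnegative. Apply it to both sides and use $v_0=1$. ∎

**Lemma 10.** *For each $\kappa>1$ there is $c_\kappa>0$ with the following property. For every $n\ge17$ there is a map (7) for which the solution of $E+L_G(E)=I$ satisfies $\|E\|\ge c_\kappa n^\gamma\ell^{-14}$.*

*Proof.* Below, $c$ denotes positive constants depending only on $\kappa$.

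*The data.* Put $m=\lfloor(n-2)/15\rfloor$, $d=3m$, $\rho_0=\rho(1-1/\ell)$ and $t_0=\rho/(2\ell)$. Divide the coordinates into four blocks of size $d$ and a fifth block of size $n-4d\ge d+2$. Let $\Pi$ be the projection onto the fifth block.

Let $J\in\mathbb R^{4d\times(n-4d)}$ have the stacked matrix $(I;0;I;0)$ as its first $d$ columns. Its last two columns are
$$u=(e;e;0;0)/\sqrt{2d},\qquad v=(0;0;e;e)/\sqrt{2d},$$
and its other columns are zero. Define
$$C_0=\rho_0\begin{pmatrix}0&T_d\\T_d^T&0\end{pmatrix}\oplus\rho_0\begin{pmatrix}0&I\\I&0\end{pmatrix}\oplus0,\qquad C_t=C_0+t\begin{pmatrix}0&J\\J^T&0\end{pmatrix}.$$
Since $\|J\|\le2$, we have $\|C_t\|\le\rho_0+2t\le\rho$ for $0\le t\le t_0$.

Let $W$ be diagonal. Its $i$th entries in the first four blocks are $\lambda^{1/2-i}$, $\lambda^{i-1/2}$, $\lambda^{i}$ and $\lambda^{-i}$, respectively, and its fifth block is $I$.

*The limit $\lambda\to\infty$.* In this limit $\mathcal S(I)\to\Pi/2$, and $\mathcal T$ tends to an entrywise multiplier $\mathcal T_\infty$ that still satisfies (11). Put $\Phi_t(Z)=\mathcal T_\infty(C_tZC_t)$. By (8), (10) and (11), the entry $E_{n-1,n}=Z_{n-1,n}$ tends to
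$$f(t)=\sum_{k\ge0}\Phi_t^k(\Pi/2)_{n-1,n}=:\sum_{j\ge0}f_jt^j .$$
Expand each power of $\Phi_t$ in $t$ and bound each term in $\|\cdot\|_p$. This gives
$$\sum_j|f_j|t_0^j\le\frac{n^{1/p}}2\sum_{k\ge0}\Big(\frac{(\rho_0+2t_0)^2}{\sin(\pi/p)}\Big)^k\le\frac{\ell\,n^\gamma}{1-\rho^2}=:\Omega. \tag{15}$$
Conjugation by $I-2\Pi$ turns $C_t$ into $C_{-t}$ and commutes with $\mathcal T_\infty$, so $f$ is even.

*The leading coefficient.* Extend $u$ and $v$ by zeros. Since $C_0\Pi=0$,
$$\Phi_t(\Pi/2)=\tfrac12t^2\,\mathcal T_\infty(JJ^T\oplus0),\qquad \Phi_t(Z)_{n-1,n}=\tfrac12t^2\,u^TZv .$$
Hence $f_0=f_2=0$ and
$$f_4=\tfrac14u^TZ^*v,\qquad Z^*=\sum_{k\ge0}\Phi_0^k\big(\mathcal T_\infty(JJ^T\oplus0)\big).$$

Only the blocks $(1,3)$, $(2,4)$, $(1,4)$ and $(2,3)$ enter $u^TZ^*v$. In $JJ^T$, the first is $I$ and the other three vanish. The map $\Phi_0$ couples $(1,4)$ and $(2,3)$ only with each other, so these blocks stay zero. For the remaining two,
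$$(C_0ZC_0)_{13}=\rho_0^2T_dZ_{24},\qquad(C_0ZC_0)_{24}=\rho_0^2T_d^TZ_{13}.$$
The multiplier $\mathcal T_\infty$ keeps exactly the entries $(i,j)$ with $i\le j$ in block $(1,3)$, and the entries $(l,j)$ with $l>j$ in block $(2,4)$.

Fix a column $j$, and index its kept entries by $a=j-i$ in the first block and by $b=l-j-1$ in the second. Then $\Phi_0$ passes from either list to the other through the positive matrix with entries $\rho_0^2/(\pi(a+b+\frac12))$. The initial list is the unit vector at $a=0$. So all entries of $Z^*_{13}$ and $Z^*_{24}$ are nonnegative.

For $m\le j\le2m$, both index ranges contain $0,\dots,m-1$. Discard the other indices and apply Lemma 9 with $g=\frac1\pi\arcsin(\rho_0^2)$. It shows that the entries of column $j$ in the two blocks have sum at least $m^g$. Since $\gamma-g=O(1/\ell)$ for fixed $\kappa$,
$$f_4\ge\frac14\cdot\frac{m\cdot m^g}{2d}=\frac{m^g}{24}\ge c\,n^\gamma .$$

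*The choice of $t$.* Let $t>0$ satisfy $t^2=f_4t_0^6/(2\Omega)$. By (15), $t\le t_0$, and the bound on $f_4$ gives $t^2\ge c\ell^{-7}$. Therefore
$$f(t)\ge f_4t^4-\Omega(t/t_0)^6=\tfrac12f_4t^4\ge c\,n^\gamma\ell^{-14}.$$
For a sufficiently large finite $\lambda$, we get $\|E\|\ge E_{n-1,n}\ge f(t)/2$. ∎

**Theorem 3.** *For each $\kappa>1$ there is a constant $C_\kappa$ with the following property. For every $n\ge17$ there are an SDLS problem of order $n$ with $\operatorname{cond}(A)\le\kappa$ and an exact center of it from which the second full step of Algorithm 2.2 is not strictly feasible whenever*
$$C_\kappa\,\ell^{14}\,n^{-\gamma}\le\theta<1 .$$

*Proof.* By Lemma 3, the map of Lemma 10 comes from some $A\succ0$ with $\operatorname{cond}(A)\le\kappa$ and some invertible $G$. Put
$$X^0=GG^T,\qquad Y^0=(X^0)^{-1},\qquad Q=Y^0-L(X^0),\qquad B_0=-A^{-1}Q .$$
Then (2) holds, and $(X^0,Y^0)$ is the center for $\mu_0=1$, with scaling factor $G$ and $U=I$.

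The first step is zero. By (6), the second step has $D_X=-\theta E$ and $D_Y=-\theta(I-E)$. Strict feasibility requires $(1-1/\theta)I\prec E\prec I/\theta$, and hence $\|E\|<1/\theta$. Lemma 10 excludes this with $C_\kappa=1/c_\kappa$. ∎

Let $\theta^*(n,\kappa)$ be the supremum of the updates for which Algorithm 2.2 is well defined for every accuracy, from every exact center of every SDLS problem of order $n$ with $\operatorname{cond}(A)\le\kappa$. Theorems 1 and 3 give, for each $\kappa>1$,
$$\lim_{n\to\infty}\frac{-\log\theta^*(n,\kappa)}{\log n}=\frac1\pi\arcsin\frac{(\kappa-1)^2}{(\kappa+1)^2}.$$
Letting $\kappa\to\infty$ shows that the exponent $1/2$ of [1] is optimal for this algorithm on the class of all SDLS problems.

## 5. Conclusion and future works

The two test families of [1] place different demands on full NT steps. Monotone two-sided problems admit a constant barrier update. Least squares problems with a condition number bound $\kappa>1$ require, in the worst case, an update that decays as a power of $n$, and we have determined that power exactly.

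The constants and logarithmic factors were not optimized, and our explicit updates exceed the default of [1] only for large $n$. Theorem 3 concerns fixed updates and full steps. It remains open whether adaptive updates can lower the exponent $\gamma$, and what the exponent is for $X\mapsto MX+XM^T$ with nonsymmetric $M$.
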